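# On the Sparsity Threshold for the Returns of Width in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Widening a network and giving each task a random subset of its neurons are two common defenses against catastrophic forgetting. Guha and Lakshman (2024) bound their joint effect by a power law. After $\tau$ further tasks, a network of width $W$ that activates a fraction $\alpha$ of its rows forgets $O(\tau\sqrt\alpha\,(\alpha W)^{-\beta})$, where $\beta$ measures how lazily it trains. We determine how far this bound can be improved by solving their training protocol on a three-layer linear network. The answer has a phase transition at an explicit density $\alpha_c$. Above $\alpha_c$, gradient flow attains their rate in $W$ and $\tau$, and at the standard scale of the shared layer, forgetting tends to a positive constant as $W\to\infty$. Below $\alpha_c$, the forgetting caused by a second task is smaller by exactly one power of $W$. For nonlinear networks of any depth, we also show that the optimal replacement for their factor $\tau\sqrt\alpha$ is $\alpha\tau+\sqrt{\alpha\tau}$.

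## 1. Introduction

A network trained on a sequence of tasks tends to lose what it learned first (McCloskey & Cohen, 1989). One remedy is to make the network wider (Mirzadeh et al., 2022). Another is to let each task use only a random subset of the neurons (Masse et al., 2018).

Guha and Lakshman (2024) analyze both at once. In their protocol each task receives new input and output layers and activates each row of the network with probability $\alpha$. They assume that a task moves each shared layer by a relative distance of about $\gamma(\alpha W)^{-\beta}$. Up to norms and factors depending on depth, they conclude that $\tau$ further tasks change the outputs on an old task by

$$O\big(\tau\sqrt{\alpha}\cdot\gamma(\alpha W)^{-\beta}\big).\tag{1}$$

This leaves open whether training ever forgets so much, and whether width and sparsity really act as two separate smooth factors.

We answer both questions with an example that follows their protocol and can be solved. It is a three-layer linear network with a Gaussian shared layer, and all three layers are trained to convergence. Each task enlarges the top singular value of the block of the shared layer that it uses. The next task sees part of this outlier through its own masks. If that part stands out from the random bulk, the new task finds it and trains along it, however wide the network is. Otherwise the new task trains in an almost orthogonal direction. Sparsity therefore changes the *exponent* of the width, and it does so at a threshold.

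**Contributions.**

1. We compute the critical density and the limiting forgetting in closed form. Below the threshold we prove that forgetting gains a factor $W^{-1+o(1)}$, with matching upper and lower bounds (Theorem 4.1).
2. For every $\beta>0$ and every fixed $\alpha$, we give tasks on which gradient flow satisfies the assumption behind (1) and forgets at rate $\tau W^{-\beta}$. Neither exponent can be improved (Corollaries 5.2 and 5.3).
3. The proof of (1) treats the active rows as exchangeable. We show that this step fails: almost all of an update can land in the rows of an old task. A different argument replaces $\tau\sqrt\alpha$ by $\alpha\tau+\sqrt{\alpha(1-\alpha)\tau}$ for general networks, which is optimal within a factor $\sqrt2$ (Theorem 4.5).

## 2. Related Works

### 2.1 Continual Learning

Wenger et al. (2023) find that the benefit of width fades with longer training. Graldi et al. (2025) use experiments and dynamical mean field theory to argue that width helps only when it makes training lazier. Taheri et al. (2025) prove upper bounds for quadratic networks in the kernel regime. In our example, the same order of weight movement can produce either constant or vanishing forgetting, depending on the mask density.

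Hiratani (2024) analyzes random gating in a linear teacher-student model and obtains a smooth dependence on the gating level. Shan et al. (2024) use statistical mechanics to derive a phase transition for multi-head Gibbs posteriors, controlled by load and task similarity. Our transition concerns gradient flow, is controlled by the mask density, and does not depend on task similarity.

The mechanism has precedents. Lee et al. (2022) relate forgetting to the reuse of neurons, and Peng et al. (2025) relate it to low-rank alignment in deep linear networks. Closest to ours, Kallel et al. (2026) observe in trained networks that later updates concentrate on spectral outliers left by earlier tasks. We prove that this happens in a solvable model and find how much masking stops it.

### 2.2 Wide Networks and Random Matrices

Scaling the initialization to induce lazy training follows Chizat et al. (2019). Our Lemma 4.2 adapts the decoupled dynamics of Saxe et al. (2014) and the analysis of escape from small initialization by Li et al. (2021).

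Our threshold is of the type discovered by Baik et al. (2005) and studied for singular values by Benaych-Georges and Nadakuditi (2012). Attal and Allez (2024; 2025) compute overlaps between the eigenvectors of Gaussian matrices and their submatrices, including spiked cases. Bao et al. (2025) locate the decorrelation of top eigenvectors in unspiked Wigner minors. In the spiked models the signal is independent of the noise. Here training writes the signal along the top singular vectors of the noise itself, and Lemma 4.3 handles this dependence. Its proof trades determinants for a larger ensemble, a device familiar from Fyodorov (2004). Our main external input is the isotropic local law of Bloemendal et al. (2014).

## 3. Preliminary

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A[S,R]$ for the block with rows $S$ and columns $R$, and $A[S]$ for the rows $S$. The projection onto the coordinates $S$ is $P_S$. Singular vectors of a block are extended by zeros to $\mathbb R^W$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(W^{-D})$ for every $D$.

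For $z\ge2$, let $m(z)=(z-\sqrt{z^2-4})/2$, so that $m+1/m=z$. For $\sigma,y>0$, let $\Delta(\sigma,y)$ be the positive root of

$$\Delta\,(\sigma+\Delta)(2\sigma+\Delta)=y.\tag{2}$$

Then $\Delta\le\min\{y^{1/3},\,y/(2\sigma^2)\}$, and the derivative of $\sigma+\Delta$ in $\sigma$ lies in $(0,1]$.

### 3.2 Problem Setup

Let $M_t$ be the model after task $t$. Guha and Lakshman measure forgetting by $\|M_{t'}(x)-M_t(x)\|$ on inputs of task $t$, where both models use the masks and outer layers of task $t$. For a shared layer $A$ with active rows $S_s$, their laziness assumption is

$$\frac{\|A_s[S_s]-A_{s-1}[S_s]\|_F}{\|A_{s-1}[S_s]\|}\le\gamma\,|S_s|^{-\beta}\qquad(s\ge2).\tag{3}$$

Our tasks are scalar least-squares problems with whitened inputs, fixed before the network is drawn. Up to a constant, the loss of the predictor $x\mapsto w^\top x$ on task $t$ is $\frac12\|w-w_t\|^2$. We call $y_t=\|w_t\|>0$ the *strength* of the task. Different tasks may have different input dimensions.

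### 3.3 Training Setup

The shared layer $A_0\in\mathbb R^{W\times W}$ has independent $N(0,1/n)$ entries, where $n=\alpha W$ is the expected active fan-in. Task $t$ activates each neuron independently with probability $\alpha$. This gives sets $R_t$ and $S_t$ in the first and second hidden layers, and the network

$$x\mapsto b^\top A[S_t,R_t]\,Vx .$$

The outer layers $V$ and $b$ are new, with independent Gaussian entries of standard deviation $\iota$. We train $V$, $b$ and the active block by gradient flow to convergence, starting from $A=A_{t-1}$. We then let $\iota\to0$ and call the resulting shared layer $A_t$. A task with an empty mask is skipped, and its singular vectors and forgetting are set to zero.

This setup covers other initialization scales. If $A_0$ has variance $g^2/n$, dividing all layers by $g$ and the labels by $g^3$ only changes the speed of the flow. A *gain* $g$ therefore amounts to using the strengths $y_t=\|w_t\|/g^3$.

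## 4. Theoretical Analysis

We state the main theorem, explain its proof in three steps, and then turn to general networks. Appendix A contains the full proofs.

### 4.1 Main Theorem

We will see that later tasks rescale the first task's predictor:

$$M_T(x)-M_1(x)=F_T\,M_1(x)\quad\text{for all }x.$$

Thus $|F_T|$ is the relative forgetting, and the first task's loss rises by $F_T^2y_1^2/2$. Define

$$\theta=2+\Delta(2,y_1),\qquad \alpha_c=m(\theta),\qquad q=\frac{(\alpha^2-\alpha_c^2)_+}{\alpha\,(1-\alpha_c^2)},$$

and

$$\Psi(\vartheta)=\begin{cases}\dfrac{\alpha}{m(\vartheta)}+\dfrac{m(\vartheta)}{\alpha}&\text{if }\vartheta>\alpha+1/\alpha,\\[2mm] 2&\text{otherwise.}\end{cases}$$

Note that $\theta>\alpha+1/\alpha$ exactly when $\alpha>\alpha_c$.

**Theorem 4.1.** *Fix $c\in(0,1)$. Let $c\le\alpha\le1$, $2\le T\le W^{1/c}$ and $W^{-1/c}\le y_t\le1/c$, where all of these parameters may depend on $W$.*

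*(a) If $y_1\ge W^{-1/2+c}$ and $\sum_{s=2}^{T-1}y_s=o(y_1)$, then w.o.p.*

$$F_T=\big(q+o(1)\big)\,\frac1\theta\sum_{s=2}^T\Delta\big(\Psi(\theta),y_s\big).$$

*(b) If $\alpha\le\alpha_c-c$, then*

$$\mathbb E|F_2|=y_2\,W^{-1+o(1)}.$$

The condition on the sum is empty for two tasks. In (a), the sum of the terms $\Delta$ is asymptotically the total distance that the shared layer moves. The number $q$ is the fraction of this movement that the first task feels. It is positive above $\alpha_c$, and by (b) the corresponding fraction is $W^{-1+o(1)}$ below it.

### 4.2 Proof Sketch

#### 4.2.1 What one task writes

Small outer layers grow fastest along the top singular vectors of the active block. Once aligned with them, they remain so.

**Lemma 4.2.** *Almost surely $A_{t-1}[S_t,R_t]$ has a simple top singular value $\sigma_t$, with unit singular vectors $u_t,v_t$. With $\theta_t=\sigma_t+\Delta(\sigma_t,y_t)$, training produces*

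$$A_t=A_{t-1}+\Delta(\sigma_t,y_t)\,u_tv_t^\top,\qquad b=a\,u_t,\qquad V=a\,v_tw_t^\top/y_t,\qquad a^2=y_t/\theta_t .$$

It follows that $M_1(x)=w_1^\top x$ and

$$F_T=\frac1{\theta_1}\sum_{s=2}^T\Delta(\sigma_s,y_s)\,Q_s,\qquad Q_s=\langle u_1,u_s\rangle\langle v_1,v_s\rangle.\tag{4}$$

It remains to find the overlaps $Q_s$.

#### 4.2.2 Removing the top singular direction

The vectors $u_1,v_1$ depend on $A_0$. We show that, at a polynomial cost in probability, what remains after removing them can be treated as a fresh Gaussian matrix.

**Lemma 4.3.** *Let $X$ be a $k\times\ell$ matrix with i.i.d. centered Gaussian entries, where $k,\ell\ge2$. Let $(\sigma,u,v)$ be its top singular triple, with a random common sign for $u$ and $v$. Let $\bar u,\bar v$ be uniform unit vectors and $G$ a copy of $X$, all independent. Then the law of $(u,v,X-\sigma uv^\top)$ has a density $\Lambda$ with respect to the law of*

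$$\big(\bar u,\ \bar v,\ (I-\bar u\bar u^\top)\,G\,(I-\bar v\bar v^\top)\big),$$

*and $\mathbb E\Lambda^2\le\sqrt{k\ell}$ under the latter law.*

#### 4.2.3 Forgetting as a derivative

Let the size of the first task's outlier vary, and view it through the masks of task $s$:

$$B_s(\vartheta)=\big(A_0+(\vartheta-\sigma_1)u_1v_1^\top\big)[S_s,R_s].$$

**Lemma 4.4.** *Let $\alpha$ and $T$ be as in Theorem 4.1, and fix $K>2$ and $\xi\in(0,1/6)$. Then w.o.p., for all $2\le s\le T$ and $\vartheta\in[1,K]$,*

$$\|B_s(\vartheta)\|=\Psi(\vartheta)+O(W^{-1/2+\xi}).$$

The function $\|B_2(\vartheta)\|$ is convex, and $Q_2$ is its derivative at $\theta_1$. Uniform approximation of a convex function controls its derivative, which gives $Q_2\approx\Psi'(\theta)=q$. Below the threshold, a resolvent estimate at distance about $W^{-2/3}$ from the spectral edge gives $|Q_2|\le W^{-1+o(1)}$. A symmetry argument gives the matching bound $\mathbb EQ_2\ge(4-o(1))\alpha/W$.

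### 4.3 Extension to General Networks

Now consider depth $L$ and any coordinatewise $1$-Lipschitz activations that vanish at $0$. Let $P_{s,l}$ be the mask of task $s$ in hidden layer $l$, drawn independently of the past. Let $U_{s,l}$ be that task's update to shared layer $l\in\{2,\dots,L-1\}$. We allow any training rule that changes only weights between active neurons, so that $U_{s,l}=P_{s,l}U_{s,l}P_{s,l-1}$. This includes SGD and Adam without weight decay, with the optimizer state reset for each task.

**Theorem 4.5.** *Fix numbers $N_l$ and $D_l$. Let $\mathcal G$ be the event that layer $l$ of task $t$'s network has norm at most $N_l$ at times $t,\dots,t+\tau$, and that $\|U_{s,l}\|\le D_l$ for $t<s\le t+\tau$, for all $l$. For every fixed input $x$,*

$$\mathbb E\big[\|M_{t+\tau}(x)-M_t(x)\|\,\mathbf 1_{\mathcal G}\big]\le\Big(\alpha\tau+\sqrt{\alpha(1-\alpha)\tau}\Big)\|x\|\sum_{l=2}^{L-1}D_l\prod_{j\ne l}N_j .$$

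*For every fixed $\alpha$ and $\tau$, some network and updates satisfying (3) attain this bound within a factor $\sqrt2+o(1)$.*

When masks have their typical size, (3) allows $D_l=(1+o(1))\gamma(\alpha W)^{-\beta}N_l$. The theorem then gives (1) with $\alpha\tau+\sqrt{\alpha\tau}$ in place of $\tau\sqrt\alpha$, with norms bounded over the whole run.

## 5. Results

We now read Theorem 4.1 in three regimes.

**Width at the standard scale.** Here the threshold decides whether width removes forgetting at all.

**Corollary 5.1.** *Let $g=1$, and fix two tasks and $\alpha$. If $\alpha>\alpha_c$, then $F_2$ converges in probability to $q\,\Delta(\Psi(\theta),y_2)/\theta>0$. If $\alpha<\alpha_c$, then $\mathbb E|F_2|=W^{-1+o(1)}$.*

For example, $y_1=45/8$ gives $\theta=5/2$, $\alpha_c=1/2$ and $q=(4\alpha^2-1)_+/(3\alpha)$. A task of strength $1$ has $\alpha_c\approx0.71$. The shared layer moves a distance of constant order on both sides of the threshold, so the order of that distance does not determine the rate of forgetting.

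**Distance from initialization.** In the next two corollaries $y_s=W^{-\beta}$ for $s\ge2$, and $\sigma_s\ge2-o(1)$ w.o.p. The left side of (3) is at most

$$\Delta(\sigma_s,y_s)/\sigma_s\le(1+o(1))W^{-\beta}/16,$$

so (3) holds with $\gamma=1/15$. After normalizing the gain, $\|A_t\|\asymp1$ and the product of the first task's three layer norms is of order $y_1$. For an input along $w_1$, the bound of Guha and Lakshman therefore reads $|F_{1+\tau}|=O(\tau W^{-\beta})$.

**Forgetting and sparsity in lazy training.** When every task is lazy, the threshold approaches $1$.

**Corollary 5.2.** *Let $\|w_t\|=1$ for all $t$, and let $g=W^{\beta/3}$ with $\beta>0$.*

1. *If $\alpha=1$ and $\tau=o(W^\beta)$, then w.o.p. $F_{1+\tau}=(1+o(1))\,\tau W^{-\beta}/16$.*
2. *If $\beta<1/2$ and $1-\alpha=\lambda W^{-\beta/2}/\sqrt8$ for a fixed $\lambda\ge0$, then w.o.p. $F_2=\big((1-\lambda)_++o(1)\big)W^{-\beta}/16$.*
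3. *If $\alpha<1$ is fixed, then $\mathbb E|F_2|=W^{-1-\beta+o(1)}$.*

*Proof.* For $\sigma=2+o(1)$, equation (2) gives $\Delta(\sigma,W^{-\beta})=(1+o(1))W^{-\beta}/8$. When $\alpha=1$, all tasks use the same singular vectors, so (4) gives item 1. Next,

$$1-\alpha_c=(1+o(1))\sqrt{\theta-2}=(1+o(1))W^{-\beta/2}/\sqrt8 .$$

Hence $q\to(1-\lambda)_+$ in item 2. Items 2 and 3 follow from Theorem 4.1. ∎

The range $\beta<1/2$ contains both exponents, $0.311$ and $0.12$, that Guha and Lakshman fit to data.

**Forgetting over time.** Assumption (3) does not restrict the first task, and a strong first task defeats any fixed sparsity. The following is immediate from Theorem 4.1(a).

**Corollary 5.3.** *Fix $\alpha\in(0,1]$, $\beta>0$, and $y_1$ large enough that $\alpha_c<\alpha$. Let $y_s=W^{-\beta}$ for $s\ge2$, and let $\tau=o(W^\beta)$. Then w.o.p.*

$$F_{1+\tau}=\frac{q+o(1)}{2\theta\,\Psi(\theta)^2}\;\tau W^{-\beta}.$$

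As $y_1\to\infty$ we have $q/\alpha\to1$. At $x=w_1/y_1$, the change in output equals $(q+o(1))\tau N_1N_3D_2$ in the notation of Theorem 4.5. So gradient flow attains the term $\alpha\tau$ with a constant arbitrarily close to $1$.

This example also shows that rows are not exchangeable. The proof of Theorem 4.1 gives

$$q-o(1)\le Q_s\le\|P_{S_s}u_1\|\,\|P_{R_s}v_1\|\,\|P_{S_1}u_s\|=(\alpha+o(1))\|P_{S_1}u_s\|.$$

The rows shared with task 1 thus receive a fraction at least $(q/\alpha)^2-o(1)$ of the squared Frobenius norm of each update. The proof of (1) assigns them a fraction $\alpha$.

## 6. Discussion

Under its own assumption, the bound of Guha and Lakshman has the right exponents in width and in the number of tasks, and Theorem 4.5 gives the right dependence on sparsity. For a particular training run it can be off by a full power of $W$. In our example, the deciding question is whether an old task's outlier is still detectable through a new task's masks.

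**Limitations.** The exact law is for linear networks with one shared layer and scalar outputs, with $\iota\to0$ taken before $W\to\infty$. The forgetting is a rescaling, which raises the squared loss but does not change the signs of predictions. The rate below the threshold is proved for two tasks. For $\alpha<1$, the law for many tasks needs the intermediate tasks to be weak in total. We do not determine the rate at $\alpha=\alpha_c$, and we report no experiments.

## Impact Statement

This work is mathematical and introduces no new system or dataset.

## References

- Attal, E. and Allez, R. Interlacing eigenvectors of large Gaussian matrices. arXiv:2409.17086, 2024.
- Attal, E. and Allez, R. Eigenvector overlaps of random covariance matrices and their submatrices. arXiv:2501.08768, 2025.
- Baik, J., Ben Arous, G., and Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
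- Bao, Z., Cipolloni, G., Erdős, L., Henheik, J., and Kolupaiev, O. Decorrelation transition in the Wigner minor process. arXiv:2503.06549, 2025.
- Benaych-Georges, F. and Nadakuditi, R. R. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.
- Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T., and Yin, J. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 2014. arXiv:1308.5729.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.
- Fyodorov, Y. V. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.
- Graldi, J., Breccia, A., Lanzillotta, G., Hofmann, T., and Noci, L. The importance of being lazy: Scaling limits of continual learning. *ICML*, 2025.
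- Guha, E. and Lakshman, V. On the diminishing returns of width for continual learning. *ICML*, 2024. arXiv:2403.06398.
- Hiratani, N. Disentangling and mitigating the impact of task similarity for continual learning. arXiv:2405.20236, 2024.
- Kallel, M., Jamoussi, N., Tölle, J., Kountouris, M., and D'Eramo, C. A spectral perspective on catastrophic forgetting. arXiv:2611.38717, 2026.
- Lee, S., Sarao Mannelli, S., Clopath, C., Goldt, S., and Saxe, A. Maslow's hammer for catastrophic forgetting: Node re-use vs node activation. *ICML*, 2022.
- Li, Z., Luo, Y., and Lyu, K. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.
- Masse, N., Grant, G., and Freedman, D. Alleviating catastrophic forgetting using context-dependent gating and synaptic stabilization. *PNAS*, 2018.
- McCloskey, M. and Cohen, N. Catastrophic interference in connectionist networks. *Psychology of Learning and Motivation*, 1989.
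- Mirzadeh, S. I. et al. Wide neural networks forget less catastrophically. *ICML*, 2022.
- Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Peng, Z. et al. On the implicit adversariality of catastrophic forgetting in deep continual learning. arXiv:2510.09181, 2025.
- Saxe, A., McClelland, J., and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- Shan, H., Li, Q., and Sompolinsky, H. Order parameters and phase transitions of continual learning in deep neural networks. arXiv:2407.10315, 2024.
- Taheri, H., Ghosh, A., and Mazumdar, A. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573, 2025.
- Wenger, J., Dangel, F., and Kristiadi, A. On the disconnect between theory and practice of neural networks: Limits of the NTK perspective. arXiv:2310.00137, 2023.

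## A. Theoretical Analysis

### A.1 Proof of Lemma 4.2

Drop the task index and let $t$ denote time. Let $B$ be the active block, and suppose for now that its initial value $B_0$ has a simple top singular value. With residual $\varrho=w-V^\top B^\top b$, the flow is

$$\dot V=B^\top b\varrho^\top,\qquad \dot b=BV\varrho,\qquad \dot B=b\varrho^\top V^\top .$$

For $p=(V,b,B-B_0)$ this reads $\dot p=\mathcal Lp+\mathcal R(p)$, where $\mathcal Lp=(B_0^\top bw^\top,B_0Vw,0)$. The polynomial $\mathcal R$ has no constant or linear terms, so on the unit ball

$$\|\mathcal R(p)-\mathcal R(\bar p)\|\le C(\|p\|+\|\bar p\|)\|p-\bar p\|.$$

The map $\mathcal L$ is symmetric. Its top eigenvalue $\mu=\sigma y$ is simple, with eigenvector $(vw^\top/y,u,0)$. Let $\Pi$ project onto this vector, and let $\mu'\in[0,\mu)$ be the next eigenvalue. Rescaling $\iota$, write $p(0)=\iota p_0$ with $\|p_0\|=1$. Almost surely $\Pi p_0\ne0$. Let $\bar p$ be the solution started at $\iota\Pi p_0$.

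**Escape.** Fix $0<r<\min\{1/2,\ \sigma/2,\ \mu\|\Pi p_0\|/(8C)\}$, and define $t_\iota$ by $\iota e^{\mu t_\iota}=r$. For $t\le t_\iota$, as long as $\|p(s)\|\le2\iota e^{\mu s}$ on $[0,t]$, variation of constants gives

$$\|p(t)-e^{\mathcal Lt}p(0)\|\le4C\iota^2e^{2\mu t}/\mu\le\tfrac12\|\Pi p_0\|\,\iota e^{\mu t}.$$

By continuity both bounds hold up to time $t_\iota$, and the same is true of $\bar p$. In particular $r\|\Pi p_0\|/2\le\|\bar p(t_\iota)\|\le2r$.

The function $E(t)=\|p(t)-\bar p(t)\|/(\iota e^{\mu t})$ satisfies

$$E(t)\le e^{-(\mu-\mu')t}+4C\int_0^t\iota e^{\mu s}E(s)\,ds .$$

Grönwall's inequality gives $E(t_\iota)=O\big((1+t_\iota)e^{-(\mu-\mu')t_\iota}\big)$. Hence $p(t_\iota)-\bar p(t_\iota)\to0$ as $\iota\to0$.

**Convergence.** The plane

$$V=a\,vw^\top/y,\qquad b=au,\qquad B=B_0+(\varsigma-\sigma)uv^\top$$

is invariant and contains $\bar p$. On it, $\dot a=\varsigma a(y-\varsigma a^2)$ and $\dot\varsigma=a^2(y-\varsigma a^2)$. Thus $\varsigma^2-a^2$ and the sign of $a$ are conserved.

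Every limit point of $p(t_\iota)$ therefore lies on this plane, with $\varsigma>0$, $\varsigma^2-a^2=\sigma^2$, and $a\ne0$ of a fixed sign. From such a point

$$\dot\varsigma=(\varsigma^2-\sigma^2)\big(y-\varsigma(\varsigma^2-\sigma^2)\big),$$

so $\varsigma\to\sigma+\Delta(\sigma,y)$. This is the claimed endpoint.

Near that endpoint $B^\top b$ is bounded away from zero, so the gradient has norm at least a constant times $\|\varrho\|$. Therefore $-\frac{d}{dt}\|\varrho\|=\|\dot p\|^2/\|\varrho\|$ is at least a constant times $\|\dot p\|$. A trajectory starting close enough to the endpoint thus converges and travels a distance $O(\|\varrho\|)$. Continuous dependence on initial conditions over finite times now gives the claim.

**Simplicity.** On matrices with a simple positive top singular value, the map $B_0\mapsto B_0+\Delta(\sigma,y)uv^\top$ has a smooth inverse on its open image. It therefore preserves absolute continuity of laws. By induction, every $A_t$ has a density given the masks, so all the top singular values are almost surely simple. ∎

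### A.2 Proof of Lemma 4.3

Assume unit variances and $k\ge\ell$. Both laws live on triples $(u,v,N)$ with $N^\top u=0$ and $Nv=0$, and both are invariant under $O(k)\times O(\ell)$. The orbits are determined by the singular values of $N$. Hence $\Lambda$ is the ratio of the densities of the squared singular values $\mu_1>\dots>\mu_{\ell-1}$ of $N$. Under the second law, these are those of a $(k-1)\times(\ell-1)$ Gaussian matrix.

The ordered squared singular values of $X$ have density

$$\Omega_{k,\ell}^{-1}\prod_i\omega(\lambda_i)\prod_{i<j}(\lambda_i-\lambda_j),\qquad \omega(\lambda)=\lambda^{(k-\ell-1)/2}e^{-\lambda/2},$$

where $\Omega_{k,\ell}=2^{k\ell/2}\pi^{-\ell/2}\prod_{j=1}^{\ell}\Gamma(\frac j2)\Gamma(\frac{k-\ell+j}2)$ (Muirhead, 1982, Section 3.2). The weight $\omega$ is the same for the sizes $(k\pm1)\times(\ell\pm1)$. Write $\Omega_-,\Omega_0,\Omega_+$ for the three normalizing constants. Then

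$$\Lambda(\mu)=\frac{\Omega_-}{\Omega_0}\int_{\mu_1}^\infty\omega(\lambda)\prod_j(\lambda-\mu_j)\,d\lambda .$$

Square this, order the two integration variables as $\lambda_1>\lambda_2$, and integrate against the density of $\mu$. The integrand is that of the $(k+1)\times(\ell+1)$ ensemble, except that the factor $\lambda_1-\lambda_2$ is missing. With $\mathbb E_+$ denoting expectation in that ensemble,

$$\mathbb E\Lambda^2=2\,\frac{\Omega_-\Omega_+}{\Omega_0^2}\;\mathbb E_+\frac1{\lambda_1-\lambda_2}.$$

Since $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$,

$$\frac{\Omega_-\Omega_+}{\Omega_0^2}=2\,\frac{\Gamma(\frac{k+1}2)\Gamma(\frac{\ell+1}2)}{\Gamma(\frac k2)\Gamma(\frac\ell2)}\le\sqrt{k\ell}.$$

Given $\lambda_2,\dots,\lambda_{\ell+1}$, the gap $x=\lambda_1-\lambda_2$ has density proportional to $xe^{-x/2}$ times $\lambda_1^{(k-\ell-1)/2}\prod_{j\ge3}(\lambda_1-\lambda_j)$. The latter factor increases with $x$, because $k\ge\ell\ge2$ and $(\lambda_1-\lambda_3)/\sqrt{\lambda_1}$ increases. So

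$$\mathbb E_+\frac1x\le\frac{\int_0^\infty e^{-x/2}dx}{\int_0^\infty xe^{-x/2}dx}=\frac12 .\qquad∎$$

### A.3 Proof of Lemma 4.4

Set $\delta=W^{-1/2+\xi}$ and $h=W^{-2/3+2\xi}$. Then $h\le\delta\le h^{3/4}$ and $\delta^2=o(h)$. We use the following case of the isotropic local law.

**Fact A.1** (Bloemendal et al., 2014, Theorems 2.5 and 2.10, Remarks 2.6 and 2.7). *Let $Z$ be $k\times\ell$ with i.i.d. $N(0,(k\ell)^{-1/2})$ entries, where $k,\ell\asymp W$ and $k/\ell=1+O(\delta)$. Let $x$ be a fixed unit vector. Then w.o.p. $|\|Z\|-2|\le h/4$, and for all $z\in[2+h/2,K+1]$,*

$$\big|z\,x^\top(z^2-Z^\top Z)^{-1}x-m(z)\big|\le C\delta\,(z-2)^{-1/4}.$$

The cited results are stated for the Marchenko–Pastur law of ratio $\phi=k/\ell$. By their explicit formulas (2.5) and (2.6), its upper edge is $4+O(\delta^2)$ and its Stieltjes transform satisfies $-z\,m_\phi(z^2)=m(z)+O(\delta)$ on this range.

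Condition on the masks. By Hoeffding's inequality, w.o.p. all of them have size $n(1+O(\delta))$, and the sets $S_1\cap S_s$ and $R_1\cap R_s$ have size $\alpha n(1+O(\delta))$. Fact A.1 gives $\sigma_1=2+O(\delta)$, and so $\theta_1=\theta+O(\delta)$. Since $T$ is polynomial in $W$, it suffices to treat one $s$.

**Step 1: a Gaussian surrogate.** Let $\tilde A=A_0-\sigma_1u_1v_1^\top$. The family $B_s(\cdot)$ is a function of $(u_1,v_1,\tilde A)$. In the *surrogate model*, $u_1$ and $v_1$ are independent uniform unit vectors on $S_1$ and $R_1$. The matrix $\tilde A$ is an independent copy $G$ of $A_0$ whose block $[S_1,R_1]$ has been projected off $u_1$ and $v_1$.

By Lemma 4.3 and Cauchy–Schwarz, an event of probability $P$ in the surrogate has probability at most $\sqrt{WP}$ in the true model. We may therefore prove w.o.p. statements in the surrogate. All of them will be uniform in $\vartheta$, so they can later be evaluated at the random point $\theta_1$.

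**Step 2: a bordered matrix.** Put

$$p=\|P_{S_s}u_1\|,\quad p'=\|P_{R_s}v_1\|,\quad e=P_{S_s}u_1/p,\quad f=P_{R_s}v_1/p'.$$

W.o.p. both $p^2$ and $p'^2$ equal $\alpha+O(\delta)$. Condition on $u_1$ and $v_1$. In orthonormal bases of $\mathbb R^{S_s}$ and $\mathbb R^{R_s}$ that begin with $e$ and $f$, write

$$B_s(\vartheta)=\begin{pmatrix}\vartheta pp'+\nu&r'^\top\\ r&Z\end{pmatrix}.$$

Vectors of $\mathbb R^{S_s}$ orthogonal to $e$ are also orthogonal to $u_1$, and likewise for $f$ and $v_1$. Hence $Z$ is the corresponding compression of $G$. It has i.i.d. $N(0,1/n)$ entries and is independent of $Gf,Gv_1,G^\top e,G^\top u_1$, which determine $\nu,r,r'$.

The corner term is $\nu=(e-pu_1)^\top G(f-p'v_1)$, which is $O(\delta)$ w.o.p. The vector $r$ is the projection off $e$ of

$$P_{S_s\cap S_1}G(f-p'v_1)+P_{S_s\setminus S_1}Gf .$$

This vector has independent Gaussian coordinates, with variance $(1-p'^2)/n$ on $S_s\cap S_1$ and $1/n$ on $S_s\setminus S_1$. So w.o.p.

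$$\|r\|^2=\alpha(1-\alpha)+(1-\alpha)+O(\delta)=1-\alpha^2+O(\delta),$$

and the same holds for $r'$.

Multiply $B_s$ by the factor $1+O(\delta)$ that gives $Z$ the normalization of Fact A.1. This preserves the singular vectors and the estimates above, and changes the norm by $O(\delta)$.

**Step 3: the Schur complement.** Let $\mathcal B$ and $H$ be the symmetric dilations of $B_s(\vartheta)$ and $Z$, where the dilation of $Z$ is $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. For $z>\|Z\|$, let $\Sigma(z)$ be the $2\times2$ Schur complement of $z-H$ in $z-\mathcal B$. Then $z>\|B_s(\vartheta)\|$ if and only if $\Sigma(z)\succ0$. In that case $\Sigma(z)^{-1}$ is the block of $(z-\mathcal B)^{-1}$ on $e,f$.

We claim that w.o.p., for all $z\in[2+h,K+1]$ and $\vartheta\in[1,K]$,

$$\Sigma(z)=\begin{pmatrix}z-(1-\alpha^2)m(z)&-\alpha\vartheta\\-\alpha\vartheta&z-(1-\alpha^2)m(z)\end{pmatrix}+O\!\left(\delta+\frac{(1-\alpha^2)\,\delta}{(z-2)^{1/4}}\right).\tag{5}$$

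The diagonal entries are $z-z\,r'^\top(z^2-Z^\top Z)^{-1}r'$ and $z-z\,r^\top(z^2-ZZ^\top)^{-1}r$. Fact A.1 applies to both, since $r$ and $r'$ are independent of $Z$.

The off-diagonal entry is $-\alpha\vartheta-r^\top Z(z^2-Z^\top Z)^{-1}r'+O(\delta)$. It therefore suffices to show, for fixed unit vectors $x$ and $x'$, that

$$|x^\top Z(z^2-Z^\top Z)^{-1}x'|\le C\delta\,(z-2)^{-1/4}.\tag{6}$$

The function $J(z)=z\,x'^\top(z^2-Z^\top Z)^{-1}x'$ is the quadratic form of $(z-H)^{-1}$ at $(0,x')$. It is convex for $z>\|Z\|$, and

$$-J'(z)=\|(z-H)^{-1}(0,x')\|^2\ge\|Z(z^2-Z^\top Z)^{-1}x'\|^2.$$

With $z_0=(z+2)/2$, convexity, Fact A.1 and $\delta\le h^{3/4}$ give

$$-J'(z)\le\frac{J(z_0)-J(z)}{z-z_0}\le C(z-2)^{-1/2}.$$

Given $Z^\top Z$, the vector $Z(z^2-Z^\top Z)^{-1}x'$ has a uniformly random direction. W.o.p. its inner product with $x$ is at most $\delta$ times its norm. This proves (6) for each $z$. The expression in (6) has derivative $O(h^{-2})$, so a union bound over a grid of mesh $W^{-3}$ makes the bound uniform. This proves (5).

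**Step 4: locating the norm.** The smallest eigenvalue of the main term in (5) is

$$\varphi(z)=z-(1-\alpha^2)m(z)-\alpha\vartheta=\frac1{m(z)}+\alpha^2m(z)-\alpha\vartheta .$$

This function is increasing and concave on $[2,\infty)$, with $\varphi(2)=1+\alpha^2-\alpha\vartheta$. If $\varphi(2)<0$, its root satisfies $\alpha m(z)=m(\vartheta)$ and so equals $\Psi=\Psi(\vartheta)$. Otherwise $\Psi=2$. In both cases $\varphi(\Psi)\ge0$.

Since $\varphi'(z)=1+(1-\alpha^2)m(z)/\sqrt{z^2-4}$, the error in (5) has norm at most $C_1\delta\varphi'(z)$ for some constant $C_1\ge1$.

At $z=\Psi+2C_1\delta$, concavity gives $\varphi(z)\ge2C_1\delta\varphi'(z)$. So $\Sigma(z)\succ0$, and $\|B_s(\vartheta)\|<z$.

If $\Psi\le2+4C_1\delta$, the lower bound follows from $\|B_s(\vartheta)\|\ge\|Z\|\ge2-h$. Otherwise take $z=\Psi-2C_1\delta$. Then $z-2\ge(\Psi-2)/2$, so $\varphi'(z)\le(\sqrt2+o(1))\varphi'(\Psi)$ and

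$$\varphi(z)\le-2C_1\delta\varphi'(\Psi)<-C_1\delta\varphi'(z).$$

Thus $\Sigma(z)$ is not positive definite, and $\|B_s(\vartheta)\|\ge z$. ∎

### A.4 Proof of Theorem 4.1

Throughout, $K$ is a constant larger than $2\theta$.

**Part (a).** Let $\kappa=\theta-2$, which is of order $y_1$ by (2). Choose $\xi<\min\{c,1/6\}$, so that $\delta=o(\kappa)$. For $\vartheta>2$, writing $m=m(\vartheta)$, differentiation gives

$$\Psi'(\vartheta)=\frac{(\alpha^2-m^2)_+}{\alpha(1-m^2)}\in[0,1].$$

This is continuous, and $\Psi'(\theta)=q$. Where $m<\alpha$,

$$0\le\Psi''(\vartheta)=\frac{2m^3(1-\alpha^2)}{\alpha(1-m^2)^3}\le\frac{2m^2}{(1-m^2)^2}=\frac2{\vartheta^2-4}.$$

So $\Psi'$ is $(1/\kappa)$-Lipschitz on $[\theta-\kappa/2,\theta+\kappa/2]$.

Task $s$ sees the block $B_s(\theta_1)+E_s$, where $E_s$ collects the updates of tasks $2,\dots,s-1$. Work on the event of Lemma 4.4. By induction on $s$,

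$$\|E_s\|\le\sum_{j=2}^{s-1}y_j=o(\kappa)\qquad\text{and}\qquad\sigma_s\ge1 .$$

Indeed, the first bound and Lemma 4.4 give the second, and the second gives $\Delta(\sigma_s,y_s)\le y_s$.

Let $g_s(\vartheta)=\|B_s(\vartheta)+E_s\|$, with $E_s$ held fixed. Then $|g_s-\Psi|\le\eta$ on $[1,K]$, where $\eta=C\delta+\sum_{j=2}^{T-1}y_j=o(\kappa)$. In particular $\sigma_s=g_s(\theta_1)=\Psi(\theta)+o(1)$. Testing the norm on $u_s$ and $v_s$ gives

$$g_s(\vartheta)\ge g_s(\theta_1)+(\vartheta-\theta_1)Q_s .$$

Apply this at $\vartheta=\theta_1\pm\sqrt{\eta\kappa}$. The Lipschitz bound on $\Psi'$ yields

$$Q_s=\Psi'(\theta_1)+O\big(\sqrt{\eta/\kappa}\big)=q+o(1),$$

uniformly in $s$. By (2), also $\Delta(\sigma_s,y_s)=(1+o(1))\Delta(\Psi(\theta),y_s)$. Substituting in (4) proves (a).

**Part (b), upper bound on the overlap.** Fix any $\xi\in(0,1/6)$, and use the rescaled matrix $B_2(\theta_1)$ of Section A.3. For $z\in[2+h,2+2h]$ we have $m(z)=1+O(\sqrt h)$ and $\delta h^{-1/4}\le\sqrt h$. So (5) gives

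$$\Sigma(z)=\Sigma_0+O(\sqrt h),\qquad \Sigma_0=\begin{pmatrix}1+\alpha^2&-\alpha\theta\\-\alpha\theta&1+\alpha^2\end{pmatrix}.$$

The smallest eigenvalue of $\Sigma_0$ is $(\alpha_c-\alpha)(1/\alpha_c-\alpha)\ge c^2$. Hence the top eigenvalue of $\mathcal B$ lies in $[2-h,2+h)$.

Consider the positive semidefinite matrix

$$(2+h-\mathcal B)^{-1}-(2+2h-\mathcal B)^{-1}.$$

Its eigenvalue at the top eigenvector $(u_2,v_2)/\sqrt2$ of $\mathcal B$ is at least $h/(2h\cdot3h)=1/(6h)$. Taking the trace of its block on $e,f$ gives

$$\frac{\langle e,u_2\rangle^2+\langle f,v_2\rangle^2}{12h}\le\operatorname{tr}\big(\Sigma(2+h)^{-1}-\Sigma(2+2h)^{-1}\big)=O(\sqrt h).$$

Since $Q_2=pp'\langle e,u_2\rangle\langle f,v_2\rangle$, we conclude that w.o.p.

$$|Q_2|=O(h^{3/2})=O(W^{-1+3\xi}).$$

**Part (b), lower bound on the overlap.** Let $u',v'$ be the top singular vectors of the untrained block $A_0[S_2,R_2]=B_2(\sigma_1)$, and let $Q'=\langle u_1,u'\rangle\langle v_1,v'\rangle$. By optimality of singular vectors,

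$$u_2^\top B_2(\theta_1)v_2\ge u'^\top B_2(\theta_1)v',\qquad u'^\top B_2(\sigma_1)v'\ge u_2^\top B_2(\sigma_1)v_2 .$$

Adding these gives $(\theta_1-\sigma_1)(Q_2-Q')\ge0$, so $Q_2\ge Q'$.

Given $A_0$, the matrices $u_1v_1^\top$ and $u'v'^\top$ are i.i.d., because the masks are. If $Y$ is their conditional mean, then $\mathbb EQ'=\mathbb E\|Y\|_F^2$. By Cauchy–Schwarz,

$$(\mathbb E\sigma_1)^2=\big(\mathbb E\langle Y,A_0\rangle\big)^2\le\mathbb E\|Y\|_F^2\;\mathbb E\|A_0\|_F^2=\mathbb EQ'\cdot\frac W\alpha .$$

Therefore $\mathbb EQ_2\ge(4-o(1))\alpha/W$.

**Part (b), conclusion.** W.o.p. $\theta_1$ and $\sigma_2$ are of constant order, so $|F_2|\asymp y_2|Q_2|$ by (2) and (4). Always $|Q_2|\le1$ and $|F_2|\le(y_2/y_1)^{1/3}$, which is polynomial in $W$. The exceptional events thus contribute negligibly to the expectations. As $\xi$ was arbitrary, $\mathbb E|F_2|=y_2W^{-1+o(1)}$. ∎

### A.5 Proof of Theorem 4.5

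**Upper bound.** Replace the old shared layers by the new ones one at a time, from the last to the first. When layer $l$ is replaced, its input is still the old activation $x_{l-1}$. On $\mathcal G$ this has norm at most $\|x\|\prod_{j<l}N_j$, and the output changes by at most

$$\Big\|\sum_{s=t+1}^{t+\tau}U_{s,l}\,x_{l-1}\Big\|\prod_{j>l}N_j .$$

Let $\hat x$ be a unit vector along $x_{l-1}$. It is determined at time $t$. Let $\tilde U_s=U_{s,l}/D_l$ if this has norm at most $1$, and let $\tilde U_s=0$ otherwise. Put $X_j=\sum_{s=t+1}^{t+j}\tilde U_s\hat x$ and $e_j^2=\mathbb E\|X_j\|^2$.

With $s=t+j$, the support condition on the update gives

$$\|X_j\|^2\le\|X_{j-1}\|^2+2\|P_{s,l}X_{j-1}\|\,\|P_{s,l-1}\hat x\|+\|P_{s,l-1}\hat x\|^2 .$$

The masks of task $s$ are independent of $X_{j-1}$ and $\hat x$, so each projection multiplies the expected squared norm by $\alpha$. Cauchy–Schwarz gives

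$$e_j^2\le e_{j-1}^2+2\alpha e_{j-1}+\alpha=(e_{j-1}+\alpha)^2+\alpha(1-\alpha).$$

By induction, $e_j\le\alpha j+\sqrt{\alpha(1-\alpha)j}$. No update is truncated on $\mathcal G$, so summing over $l$ proves the bound.

**Tightness.** Take a linear network with $L=3$ and scalar input $x=1$. Let its input layer be the unit vector $\hat x$ that is constant on $R_t$. Let its shared and output layers be the identity at time $t$. Let $z_s$ be the unit vector that is constant and positive on $S_t\cap S_s$, and set

$$U_s=D\,z_s\frac{(P_{R_s}\hat x)^\top}{\|P_{R_s}\hat x\|},\qquad D=(1-o(1))\,\gamma(\alpha W)^{-\beta}.$$

All layer norms, including those of the active rows, are $1+o(1)$. So (3) holds w.o.p. if the $o(1)$ in $D$ decays slowly enough.

W.o.p. $\|P_{R_s}\hat x\|^2=\alpha+o(1)$, and $\langle z_s,z_{s'}\rangle=\alpha+o(1)$ for $s\ne s'$. The output therefore changes by

$$(1+o(1))\,D\sqrt{\alpha^2\tau^2+\alpha(1-\alpha)\tau}.$$

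This is at least $1/\sqrt2-o(1)$ times the upper bound. ∎
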